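\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\RE}{\mathrm{RE}}
\newcommand{\DS}{\mathrm{DS}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\vol}{\operatorname{vol}}

\title{A Quantitative Relation between Regularized and\\ Stochastic Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mai and Jaillet showed that every regularized Markov decision process (MDP) is equivalent to an MDP with random rewards whose distribution ranges over an ambiguity set, and that one distribution does not always suffice when there are $n\ge3$ actions. We determine how many distributions are needed. For discount factor $\gamma$ and value error $\delta$, the worst-case number per state is, up to logarithmic factors,
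\[
\big((1-\gamma)\delta\big)^{-\frac{(n-1)(n-2)}{2n-3}} .
\]
The upper bound holds for all continuous concave regularizers with values in $[0,1]$ and uses only noise that is independent across actions. The lower bound allows arbitrary correlation. For smooth regularizers the exponent is $(n-2)/2$, and the bounds match up to constants. It follows that the strict inclusion between stochastic and regularized MDPs refines into an infinite chain of strict inclusions, one for each size of the ambiguity set.
\end{abstract}

\section{Introduction}

There are two common ways to obtain randomized optimal policies in a Markov decision process (MDP). In reinforcement learning, one adds a concave function of the policy to the reward, which gives a regularized MDP (R-MDP) \cite{Geist}. In econometrics, one adds to the reward a random noise that the agent sees before acting, which gives a stochastic MDP (S-MDP) \cite{Rust}. Mai and Jaillet \cite{MJ} connected the two through the distributional stochastic MDP (DS-MDP), where each state uses the most favorable noise distribution in an ambiguity set. Their main result \cite[Theorem 2]{MJ} is that the R-MDP and DS-MDP frameworks are equivalent, and that both strictly subsume the S-MDP framework when there are at least three actions.

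The two halves of that theorem are far apart. The equivalence uses infinitely many distributions, while the separation only excludes a single one. The theorem does not tell us whether two distributions would do, or how the error decreases as distributions are added. In this paper we answer both questions. Let $n$ be the number of actions, $\gamma$ the discount factor, $\delta$ the permitted value error, and $M=1/((1-\gamma)\delta)$. Our contributions are the following.
\begin{itemize}
\item[(i)] Every R-MDP is reproduced to within $\delta$, in value and in the performance of optimal policies, with about $M^{\theta}$ distributions per state, where
\[
\theta=\frac{(n-1)(n-2)}{2n-3}.
\]
Some R-MDPs need this many, up to logarithmic factors. The bound does not depend on the number of states.
\item[(ii)] For smooth regularizers the worst-case number is of order exactly $M^{(n-2)/2}$. As a consequence, for $n\ge3$ and every $N$, ambiguity sets of size $N+1$ are strictly more expressive than those of size $N$.
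\item[(iii)] For large $n$, exponentially many distributions can be necessary even when the error is a fixed fraction of $1/(1-\gamma)$.
\end{itemize}

The closest earlier work is that of Feng, Li and Wang \cite{FLW}, who proved the one-stage results behind \cite[Theorem 2]{MJ} and showed that one distribution suffices for two actions. Their ambiguity set has one distribution for each supporting hyperplane of a convex function. Thinning it by classical polytope approximation \cite{Dudley,BI} gives the exponent $(n-1)/2$ in the accuracy, which is larger than $\theta$. Infinite ambiguity sets with prescribed marginals represent separable regularizers \cite{NST,LKT}. On the negative side, a single distribution has been excluded for the logarithmic barrier \cite{HS} and for Tsallis entropies \cite{KT} when $n\ge4$. Recently Jain, Seth and Tomar \cite{JST} excluded it for sparse entmax maps with sufficiently many actions, with a positive lower bound on the error. All these obstructions concern one distribution. We know of no earlier lower bound on the size of the ambiguity set that grows with the accuracy.

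Section \ref{sec:prelim} recalls the frameworks. Section \ref{sec:finite} introduces finite ambiguity sets and describes what a single distribution can contribute. Section \ref{sec:main} states the main theorem, Section \ref{sec:large} treats large action sets, and Section \ref{sec:conc} concludes. The appendix contains the proofs and some variants. We write $\Delta$ for the probability simplex in $\bbR^n$ and $\spn(w)=\max_aw_a-\min_aw_a$. The letters $c,C$ denote positive constants that depend only on $n$ and may change from line to line.

\section{Preliminaries}\label{sec:prelim}

Consider an infinite-horizon MDP with a finite state set $\cS$, actions $\cA=\{1,\dots,n\}$, transition probabilities $q$, rewards $r$ and discount factor $\gamma\in[0,1)$. For $V\in\bbR^{\cS}$, let $w_s[V]\in\bbR^n$ be the vector of action values
\[
w_s[V]_a=r(a|s)+\gamma\sum_{s'}q(s'|s,a)V(s').
\]
Each Bellman operator below is monotone and is a $\gamma$-contraction in the supremum norm, and its fixed point is the corresponding value function; see \cite{Geist} and \cite[Theorem 1]{MJ}.

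\medskip\noindent\textbf{Regularized MDPs.}
A \emph{regularizer} is a continuous concave function $\phi:\Delta\to[0,1]$. The range $[0,1]$ is a normalization, which can be reached by a shift and a change of units. Put
\[
\Phi(w)=\max_{p\in\Delta}\{w\cdot p+\phi(p)\}.
\]
We call $p$ \emph{$\eta$-optimal at $w$} if $w\cdot p+\phi(p)\ge\Phi(w)-\eta$. An R-MDP model has a regularizer $\phi_s$ at each state. Its value function $V^{\RE}$ is the fixed point of $\cT^{\RE}[V](s)=\Phi_s(w_s[V])$. The regularized value $V^\pi$ of a stationary policy $\pi$ is the fixed point of $\cT^\pi[V](s)=w_s[V]\cdot\pi_s+\phi_s(\pi_s)$.

\medskip\noindent\textbf{Stochastic and distributional stochastic MDPs.}
A \emph{distribution} is any probability law $\nu$ on $\bbR^n$ with a finite first moment. For a nonempty set $\Xi$ of distributions, put
\[
G_\nu(w)=\bbE_{\epsilon\sim\nu}\Big[\max_a\{w_a+\epsilon_a\}\Big],\qquad G_\Xi(w)=\sup_{\nu\in\Xi}G_\nu(w).
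\]
A DS-MDP model has an ambiguity set $\Xi_s$ at each state. Its value function $V^{\DS}$ is the fixed point of $\cT^{\DS}[V](s)=G_{\Xi_s}(w_s[V])$. When the sets are finite, an optimal policy picks at each state a distribution that attains this supremum at $V^{\DS}$, draws $\epsilon$ from it, and plays an action maximizing $w_s[V^{\DS}]_a+\epsilon_a$. The S-MDP is the case $|\Xi_s|=1$.

\medskip\noindent\textbf{Equivalence.}
Following \cite{MJ}, two models on the same $(\cS,\cA,q,\gamma)$ are \emph{equivalent} if, after a fixed shift of the rewards, they have the same value function and share an optimal policy for every reward function. A framework \emph{strictly subsumes} another if it contains an equivalent of each model of the other, and the converse fails. In a DS-MDP a reward shift can be absorbed into the noise without changing $|\Xi_s|$, so we omit shifts from now on.

\section{Distributional Stochastic MDPs with Finite Ambiguity}\label{sec:finite}

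Let DS$_N$-MDP be the framework of all DS-MDP models with $|\Xi_s|\le N$ at every state. Thus DS$_1$-MDP is the S-MDP framework. To count distributions, we need to know which sets of policies one distribution can serve.

A \emph{transfer segment} is a set
\[
I=\{p\in\Delta:\ p_i=\bar p_i\text{ for all }i\notin\{a,a'\}\},\qquad \bar p\in\Delta,\quad a\ne a'.
\]
Along it, probability moves between two actions only. Put $\Phi_I(w)=\max_{p\in I}\{w\cdot p+\phi(p)\}$. Our first proposition extends the two-action representation of \cite{FLW}. It says that one distribution can serve a whole transfer segment.

\begin{proposition}\label{prop:segment}
Let $\phi$ be a regularizer, $I$ a transfer segment, $B>0$ and $\eta\in(0,1]$. There is a distribution $\nu$, whose coordinates are independent, bounded and have densities, such that whenever $\spn(w)\le B$,
\[
|G_\nu(w)-\Phi_I(w)|\le\eta
\qquad\text{and}\qquad
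w\cdot p_\nu(w)+\phi(p_\nu(w))\ge\Phi_I(w)-\eta .
\]
Here $p_\nu(w)$ is the law of $\arg\max_a\{w_a+\epsilon_a\}$ under $\nu$.
\end{proposition}

The second proposition gives a necessary condition for two reward vectors to share a distribution. It concerns regularizers with the property
\begin{equation}\label{eq:L}
\text{every $p\in\Delta$ is $0$-optimal at some $w\in[0,1]^n$.}
\end{equation}
Throughout the paper, $u=(1,2,\dots,n)$.

\begin{proposition}\label{prop:exchange}
Let $\phi$ satisfy \eqref{eq:L}, and let $\Xi$ be a finite set with $|G_\Xi-\Phi|\le\eta$ on $[0,1]^n$. Let $w^1,\dots,w^J\in[0,1]^n$ with $J>|\Xi|$. Then there are $i\ne j$ and $p,p',p^+,p^-\in\Delta$ such that
\begin{itemize}
\item[(a)] $p$ is $2\eta$-optimal at $w^i$, and $p'$ is $2\eta$-optimal at $w^j$;
\item[(b)] $p^++p^-=p+p'$ and $u\cdot(p^+-p^-)\ge\frac12\|p-p'\|_1$;
\item[(c)] $\phi(p^+)+\phi(p^-)\ge\phi(p)+\phi(p')-4\eta$.
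\end{itemize}
\end{proposition}

The proof runs two decision rules on the same noise and sorts their two actions by index. This is an uncrossing argument, in the spirit of the exchange properties of discrete convex analysis \cite{Murota}. By (b), the new policies are far apart in the direction $u$, whatever the direction of $p-p'$. A regularizer that bends strongly in that direction will therefore violate (c).

\section{Quantitative Relation between Stochastic and Regularized MDP Frameworks}\label{sec:main}

We now compare the R-MDP and DS$_N$-MDP frameworks. Exact equivalence will turn out to be impossible in general for finite $N$, so we use the following relaxation.

\begin{definition}[$\delta$-equivalent models]
An R-MDP model and a DS$_N$-MDP model on the same $(\cS,\cA,q,\gamma)$ are \emph{$\delta$-equivalent} if, for every $r\in[0,1]^{\cS\times\cA}$,
\begin{itemize}
\item[(E1)] $\|V^{\RE}-V^{\DS}\|_\infty\le\delta$, and
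\item[(E2)] every optimal policy $\pi$ of the DS$_N$-MDP satisfies $V^\pi\ge V^{\RE}-\delta$.
\end{itemize}
\end{definition}

The same ambiguity sets must serve all reward functions. The main theorem determines how large they have to be.

\begin{theorem}\label{th:main}
Let $n\ge3$ and $\theta=(n-1)(n-2)/(2n-3)$. There are $c,C,\kappa>0$, depending only on $n$, such that the following hold for all $\gamma\in[0,1)$ and $\delta\in(0,\frac12]$, with $M=1/((1-\gamma)\delta)$.
\begin{itemize}
\item[(i)] Every R-MDP model is $\delta$-equivalent to a DS$_N$-MDP model with
\[
N\le C\,M^{\theta}(\log M)^{n}.
\]
The set $\Xi_s$ depends only on $\phi_s,\gamma,\delta$. Its distributions have independent bounded coordinates with densities.
\item[(ii)] There is an R-MDP model for which every DS$_N$-MDP model satisfying (E1) has
\[
N\ge c\,M^{\theta}(\log M)^{-\kappa}.
\]
\item[(iii)] If every $\phi_s$ has a $1$-Lipschitz gradient, then (i) holds with $N\le CM^{(n-2)/2}$. Conversely, for the one-state model with
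\[
\phi(p)=1-\frac{\|p\|_2^2+8(u\cdot p)^2}{18n^3},
\]
which has a $1$-Lipschitz gradient, (E1) requires $N\ge cM^{(n-2)/2}$.
\end{itemize}
\end{theorem}

Table \ref{tab} lists the exponents. Both sharp exponents vanish at $n=2$, in agreement with the threshold of three actions in \cite{FLW,MJ}.

\begin{table}[htb]
\centering
\begin{tabular}{l|c|ccc}
 & Exponent & $n=3$ & $n=4$ & $n=5$\\ \hline
One distribution per supporting hyperplane & $(n-1)/2$ & $1$ & $3/2$ & $2$\\
Sharp, all regularizers & $(n-1)(n-2)/(2n-3)$ & $2/3$ & $6/5$ & $12/7$\\
Sharp, smooth regularizers & $(n-2)/2$ & $1/2$ & $1$ & $3/2$
\end{tabular}
\caption{Exponent of $1/\delta$ in the size of the ambiguity set.}\label{tab}
\end{table}

For (i), Proposition \ref{prop:segment} reduces the task to meeting every set of $\eta$-optimal policies with a transfer segment. Put $d=n-1$. After a rescaling, a set of volume $v$ is met by a random segment with probability at least of order $v^{(d-1)/d}$. It also contains the optimal policy of a random reward with probability at least of order $\eta^d/v$. The larger of these two quantities is at least $\eta^\theta$. The second estimate rests on the volume duality between a cap and its polar, an idea from polytope approximation \cite{AFM,NNR}. Meeting large convex sets with lines is studied in \cite{HJ}.

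For (ii), we build a regularizer whose corners lie on a product of Cantor sets of total dimension $n-2$. It bends comparably in all directions at every scale near this set. We then compress the set in the direction $u$, after which Proposition \ref{prop:exchange} forces half of the corners to use different distributions. Part (iii) shows that some such roughness is needed.

The theorem also refines the exact relation of \cite{MJ}.

\begin{corollary}\label{cor}
Let $n\ge3$. For every $N\ge1$, the DS$_{N+1}$-MDP framework strictly subsumes the DS$_N$-MDP framework. The quadratic model in Theorem \ref{th:main}(iii) is not equivalent to any DS-MDP model with a finite ambiguity set.
\end{corollary}

\section{Large Action Sets}\label{sec:large}

Theorem \ref{th:main} fixes $n$ and lets the error decrease. Ambiguity sets can also be forced to be large when the error is fixed and $n$ grows. To read the next statement, note that all regularized values lie in $[0,2/(1-\gamma)]$.

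\begin{proposition}\label{prop:large}
For all sufficiently large $n$ there is a one-state R-MDP model for which (E1) with $\delta=1/(100(1-\gamma))$ requires $N\ge\lfloor e^{n/2000}\rfloor$.
\end{proposition}

Thus passing from regularizers to random rewards can have an exponential cost even at a coarse accuracy.

\section{Conclusion}\label{sec:conc}

We have determined the exponent of the number of noise distributions needed to reproduce a regularized MDP. It is $(n-1)(n-2)/(2n-3)$ in general and $(n-2)/2$ for smooth regularizers. In both cases independent noise attains the exponent, and correlation cannot improve it. In the general case our bounds differ by a power of $\log M$, and the regularizer used for the lower bound depends on $M$. The exact logarithmic factor remains open.

\appendix
\section{Proofs of the Main Results}

Throughout, $d=n-1\ge2$, so that $\theta=d(d-1)/(2d-1)$. In a one-state model we have $V^{\RE}=\Phi(r)/(1-\gamma)$ and $V^{\DS}=G_\Xi(r)/(1-\gamma)$. For such a model, (E1) therefore reads
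\begin{equation}\label{eq:one}
|G_\Xi-\Phi|\le\eta\quad\text{on }[0,1]^n,\qquad\text{with }\eta=(1-\gamma)\delta .
\end{equation}

\subsection{Proof of Proposition \ref{prop:segment}}

Relabel the actions so that $1$ and $2$ are the free ones, and let $m=\bar p_1+\bar p_2$. Then $I$ consists of the points
\[
p(t)=(mt,\ m(1-t),\ \bar p_3,\dots,\bar p_n),\qquad t\in[0,1].
\]
Let $g$ be a piecewise linear interpolant of $t\mapsto\phi(p(t))$. It is concave, and on a fine enough grid $\phi(p(t))-\eta/2\le g(t)\le\phi(p(t))$. Hence
\[
F(w)=\max_{t\in[0,1]}\{w\cdot p(t)+g(t)\}
\quad\text{satisfies}\quad \Phi_I-\eta/2\le F\le\Phi_I .
\]
Let $Z=g'(U)/m$ with $U$ uniform on $[0,1]$; if $m=0$, then $g$ is constant and we let $Z=0$. Since $g'$ is nonincreasing,
\begin{align*}
F(w)&=w\cdot p(0)+g(0)+\int_0^1\big(m(w_1-w_2)+g'(t)\big)_+\,dt\\
&=g(0)+\sum_{a\ge3}\bar p_aw_a+m\,\bbE\max\{w_1+Z,\,w_2\}.
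\end{align*}

Fix $L>B+1+\|Z\|_\infty$ and define independent variables $\xi_1=Z$, $\xi_2=0$ and, for $a\ge3$,
\[
\xi_a=\begin{cases}aL&\text{with probability }\bar p_a/(\bar p_1+\dots+\bar p_a),\\-L&\text{otherwise,}\end{cases}
\]
where $0/0=0$. Suppose $\spn(w)\le B+1$. If some $a\ge3$ has $\xi_a>0$, then the largest such $a$ maximizes $w_a+\xi_a$. By a telescoping product, this index equals a given $a\ge 3$ with probability $\bar p_a$. With the remaining probability $m$, the maximum is $\max\{w_1+Z,w_2\}$. So $\bbE\max_a\{w_a+\xi_a\}-F(w)$ does not depend on $w$. Subtracting this constant from every $\xi_a$, we obtain
\begin{equation}\label{eq:xi}
\bbE\max_a\{w_a+\xi_a\}=F(w)\qquad\text{whenever }\spn(w)\le B+1 .
\end{equation}

Let $\nu$ be the law of $\xi+\zeta$, where $\zeta$ is independent of $\xi$ and uniform on $[-\eta/4,\eta/4]^n$. Let $\spn(w)\le B$. Then $G_\nu(w)=\bbE F(w+\zeta)$ is within $\eta/4$ of $F(w)$, which proves the first claim.

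Given $\zeta$, the conditional law $p^\zeta$ of the chosen action is a subgradient of the left side of \eqref{eq:xi} at $w+\zeta$. Since \eqref{eq:xi} holds near that point, $p^\zeta$ is a subgradient of $F$ there. By concavity of $g$, this means that $p^\zeta=p(t)$ for some $t$ attaining $F(w+\zeta)$. Consequently
\[
w\cdot p^\zeta+\phi(p^\zeta)\ge F(w+\zeta)-\eta/4\ge F(w)-\eta/2\ge\Phi_I(w)-\eta .
\]
The second claim follows because $p_\nu(w)=\bbE p^\zeta$ and $\phi$ is concave. \qed

\subsection{Proof of Proposition \ref{prop:exchange}}

Since $J>|\Xi|$, one $\nu\in\Xi$ attains $G_\Xi$ at both $w^i$ and $w^j$ for some $i\ne j$. Let $\epsilon\sim\nu$.

Let $Y$ be any action chosen as a function of $\epsilon$, and let $y$ be its law. By \eqref{eq:L}, $y$ is optimal at some $w\in[0,1]^n$. Then $w\cdot y+\bbE\epsilon_Y\le G_\nu(w)\le\Phi(w)+\eta$, so
\begin{equation}\label{eq:up}
\bbE\epsilon_Y\le\phi(y)+\eta .
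\end{equation}
Let $A$ and $A'$ be the smallest maximizers of $w^i_a+\epsilon_a$ and of $w^j_a+\epsilon_a$, with laws $p$ and $p'$. Then
\begin{equation}\label{eq:down}
\bbE\epsilon_A=G_\nu(w^i)-w^i\cdot p\ge\Phi(w^i)-w^i\cdot p-\eta\ge\phi(p)-\eta,
\end{equation}
and likewise for $A'$. The first inequality in \eqref{eq:down}, together with \eqref{eq:up}, gives (a).

Let $p^+$ and $p^-$ be the laws of $A^+=\max\{A,A'\}$ and $A^-=\min\{A,A'\}$. The pair $(A^+,A^-)$ is a reordering of $(A,A')$, so $p^++p^-=p+p'$. Also
\[
u\cdot(p^+-p^-)=\bbE|A-A'|\ge\bbP(A\ne A')\ge\tfrac12\|p-p'\|_1,
\]
which proves (b). Finally $\epsilon_{A^+}+\epsilon_{A^-}=\epsilon_A+\epsilon_{A'}$. Taking expectations, with \eqref{eq:up} on the left and \eqref{eq:down} on the right, gives (c). \qed

\subsection{Proof of Theorem \ref{th:main}(i)}\label{app:upper}

We use three classical inequalities for a convex body $\cC\subset\bbR^d$. Let $K=\cC-\cC$, and let $K^\circ=\{h:h\cdot y\le1\text{ for all }y\in K\}$ be its polar.
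\begin{itemize}
\item Rogers--Shephard: $\vol(K)\le\binom{2d}{d}\vol(\cC)$; see \cite{Schneider}.
\item Mahler: $\vol(K)\vol(K^\circ)$ is at least a positive constant depending only on $d$; see \cite{Schneider}.
\item Loomis--Whitney \cite{LW}: the projection of $\cC$ along some coordinate axis has $(d-1)$-dimensional volume at least $\vol(\cC)^{(d-1)/d}$.
\end{itemize}

\begin{lemma}\label{lem:hit}
Let $\phi$ be a regularizer, $\eta\in(0,\frac12]$ and $B\ge2$. There is a family of at most $C\eta^{-\theta}\log(1/\eta)(\log B)^d$ transfer segments such that $\max_I\Phi_I(w)\ge\Phi(w)-2\eta$ whenever $\spn(w)\le B$.
\end{lemma}

\begin{proof}
\emph{Step 1: rescaling.} Adding a constant to $w$ changes nothing. At the cost of a factor $n$ in the count, we may thus assume $w_n=\max_aw_a=0$. For $a\le d$, let $t_a$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ with $t_a|w_a|\le1$. At most $(2+\log_2B)^d$ vectors $t$ occur. It suffices to fix $t$ and treat the corresponding $w$ with $C\eta^{-\theta}\log(1/\eta)$ segments.

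Put $x_a=t_aw_a$ and $y_a=p_a/t_a$ for $a\le d$. Then $x$ lies in the box $W$ whose $a$-th side is $[-1,0]$ if $t_a=1$ and $[-1,-\frac12]$ otherwise. The simplex becomes
\[
\Delta_t=\Big\{y\ge0:\sum_at_ay_a\le1\Big\}\ \supseteq\ \Delta_0=\Big\{y\ge0:\sum_ay_a\le1\Big\}.
\]
A line parallel to a coordinate axis meets $\Delta_t$, if at all, in a transfer segment. The objective becomes $f_x(y)=x\cdot y+\tilde\phi(y)$, with $\tilde\phi:\Delta_t\to[0,1]$ concave. For every $x\in\bbR^d$, let $y(x)$ be a measurably chosen maximizer of $f_x$.

For $x\in W$, define
\[
\cC_x=\{y\in\Delta_t:\ f_x(y)\ge\max f_x-\eta\}.
\]
We have $0\le\max f_x\le1$. So each $y\in\cC_x$ satisfies $\sum_a|x_a|y_a\le2$, which gives $y_a\le4$ when $t_a<1$. When $t_a=1$ we have $y_a\le1$. Moreover $f_x\ge-1$ on $\Delta_0$. Using concavity, we conclude that
\begin{equation}\label{eq:sand}
y(x)+\tfrac\eta2\big(\Delta_0-y(x)\big)\ \subseteq\ \cC_x\ \subseteq\ [0,4]^d .
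\end{equation}

\emph{Step 2: small sets are optimal for many rewards.} Fix $x\in W$, and put $K=\cC_x-\cC_x$ and $v=\vol(\cC_x)>0$. By \eqref{eq:sand}, $K$ contains $\pm\eta/2$ times each coordinate vector. Hence $\frac\eta2K^\circ\subseteq[-1,1]^d$. We claim that
\[
y(x+h)\in\cC_x\qquad\text{for all }h\in\tfrac\eta2K^\circ .
\]
Let $y=y(x)$, $y'=y(x+h)$ and $g=f_x(y)-f_x(y')$. Optimality of $y'$ gives $g\le h\cdot(y'-y)$. If $g>\eta$, then $y+\frac\eta g(y'-y)\in\cC_x$ by concavity, so $\frac\eta g\,h\cdot(y'-y)\le\frac\eta2$. This gives $g\le g/2$, which is false. The claim follows. By the Rogers--Shephard and Mahler inequalities, $\vol(\frac\eta2K^\circ)\ge c\eta^d/v$.

\emph{Step 3: random lines.} Draw an axis-parallel line by one of two methods, each used with probability $\frac12$.
\begin{itemize}
\item Draw $x'$ uniformly from $[-2,1]^d$, and take the line through $y(x')$ parallel to the first axis.
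\item Take the line through a uniform point of $[0,4]^d$, parallel to a uniformly chosen axis.
\end{itemize}
By Step 2 and the Loomis--Whitney inequality, the line meets $\cC_x$ with probability at least
\[
c\big(\eta^d/v+v^{(d-1)/d}\big)\ge c\,\eta^{\theta}.
\]
Indeed, the first term is at least $\eta^\theta$ if $v\le\eta^{d^2/(2d-1)}$, and the second is otherwise.

Take an $\eta/8$-net of $W$ in the $\ell_1$ norm, with at most $(C/\eta)^d$ points. By a union bound, $C\eta^{-\theta}\log(1/\eta)$ independent lines meet $\cC_{\hat x}$ for every net point $\hat x$ with positive probability. Fix such lines. Given $x\in W$, choose $\hat x$ within $\eta/8$ of it, and a point $y\in\cC_{\hat x}$ on one of the lines. Both $y$ and $y(x)$ lie in $[0,4]^d$, where $|f_x-f_{\hat x}|\le\eta/2$. Therefore
\[
f_x(y)\ge f_{\hat x}(y)-\tfrac\eta2\ge f_{\hat x}(y(x))-\tfrac{3\eta}2\ge\max f_x-2\eta .\qedhere
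\]
\end{proof}

We now prove part (i). Let $\eta=(1-\gamma)\delta/5$ and $B=3/(1-\gamma)$. At each state take the segments of Lemma \ref{lem:hit}, and let $\Xi_s$ consist of the corresponding distributions from Proposition \ref{prop:segment}. Since $M\ge2$ and $B\le2M$, we have $|\Xi_s|\le CM^\theta(\log M)^n$. Moreover,
\[
|G_{\Xi_s}(w)-\Phi_s(w)|\le3\eta\qquad\text{whenever }\spn(w)\le B .
\]

Let $r\in[0,1]^{\cS\times\cA}$. Then $0\le V^{\RE}\le2/(1-\gamma)$, and so $\spn(w_s[V^{\RE}])\le2/(1-\gamma)$. Hence $\|\cT^{\DS}[V^{\RE}]-V^{\RE}\|_\infty\le3\eta$. By contraction, $\|V^{\DS}-V^{\RE}\|_\infty\le3\eta/(1-\gamma)$, which proves (E1).

It also follows that $w=w_s[V^{\DS}]$ has $\spn(w)\le(2+6\eta)/(1-\gamma)\le B$. Suppose an optimal policy $\pi$ of the DS-MDP uses at state $s$ the distribution $\nu$ built from the segment $I$. Proposition \ref{prop:segment} gives
\[
\cT^\pi[V^{\DS}](s)\ge\Phi_I(w)-\eta\ge G_\nu(w)-2\eta=V^{\DS}(s)-2\eta .
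\]
By concavity, the resulting bound also holds if $\pi$ randomizes among tied distributions. Iterating $\cT^\pi$ yields $V^\pi\ge V^{\DS}-2\eta/(1-\gamma)\ge V^{\RE}-\delta$, which is (E2). \qed

\subsection{Proof of Theorem \ref{th:main}(ii)}

In this subsection $|\cdot|$ is the supremum norm. Let $b=2^d$ and $\alpha=(d-1)/d$, so that $b^\alpha=b/2$. For $k\ge1$, define the finite Cantor set
\[
E_k=\Big\{\sum_{j=1}^ke_jb^{-j}:\ e_j\in\{0,1,\dots,b/2-1\}\Big\}\subset[0,1).
\]
It has $b^{k\alpha}$ points, so $E_k^d$ has $b^{k(d-1)}$ points. Define $\Lambda:\bbR^d\to\bbR^{d-1}$ by
\[
(\Lambda z)_i=z_i-2^{i-1}z_1,\qquad i=2,\dots,d .
\]
Note that $|\Lambda z|\le b|z|$. We first show that, on half of $E_k^d$, this projection shrinks distances by at most a power of $k$.

\begin{lemma}\label{lem:cone}
There is $\kappa_0>0$, depending only on $d$, with the following property. For every $k\ge1$ there is a set $X\subseteq E_k^d$ with at least $\frac12b^{k(d-1)}$ points such that
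\[
|\Lambda(x-x')|\ge\beta|x-x'|\quad\text{for all }x,x'\in X,\qquad\text{where }\beta=(2k)^{-\kappa_0}.
\]
\end{lemma}

\begin{proof}
Consider words over the alphabet $\cQ=\{0,\dots,b/2-1\}^d$, which has $b^{d-1}$ letters. For a word $\sigma$ of length $j$, put $[\sigma]=\sum_{i=1}^jb^{j-i}\sigma_i\in\bbZ^d$. The points of $E_k^d$ are the vectors $b^{-k}[\sigma]$ with $\sigma\in\cQ^k$.

\emph{Step 1: the map $\sigma\mapsto\Lambda[\sigma]$ is injective on words of a given length.} We reduce modulo $b$ and remove the last letters one at a time. It then suffices to show that a difference $e$ of two letters with $\Lambda e\equiv0\pmod b$ is zero. We have $|e_i|<2^{d-1}$ and $e_i\equiv2^{i-1}e_1\pmod{2^d}$. Suppose $e_1\ne0$, and write it as $2^t$ times an odd number, with $t\le d-2$. Taking $i=d-t$ gives $e_i\equiv2^{d-1}\pmod{2^d}$, which is impossible. So $e_1=0$, and then $e=0$.

\emph{Step 2: a separating word.} We adapt a maximality argument of Schief \cite{Schief}. Call two words of equal length \emph{neighbors} if $|\Lambda([\sigma]-[\sigma'])|\le2b$. By Step 1, a word has at most $(4b+1)^{d-1}$ neighbors. Fix a nonempty word $\omega$ with the largest number of neighbors. Its length $\ell$ depends only on $d$.

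Let $\sigma$ be any word. If $\omega'$ is a neighbor of $\omega$, then $\sigma\omega'$ is a neighbor of $\sigma\omega$. By maximality, $\sigma\omega$ has no other neighbors. Thus every neighbor of $\sigma\omega$ begins with $\sigma$.

\emph{Step 3: the set $X$.} Let $g=\lceil b^{(d-1)\ell}\ln(2k)\rceil$. Call $\sigma\in\cQ^k$ \emph{good} if every block of $g\ell$ consecutive letters contains a copy of $\omega$. A uniform word fails to be good with probability at most $k(1-b^{-(d-1)\ell})^g\le\frac12$. Let $X$ consist of the points given by good words.

Let $x,x'\in X$ come from words that first differ at position $j$. Then $|x-x'|\le b^{1-j}$. If $j+g\ell>k$, Step 1 gives $|\Lambda(x-x')|\ge b^{-k}\ge b^{-j-g\ell}$. Otherwise, the first word has a copy of $\omega$ that starts after position $j$ and ends at a position $i\le j+g\ell$. By Step 2, the two prefixes of length $i$ are not neighbors. The later letters change each coordinate of $b^i(x-x')$ by less than $1$, so
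\[
|\Lambda(x-x')|\ge b^{-i}(2b-b)\ge b^{-j-g\ell}.
\]
In both cases $|\Lambda(x-x')|\ge b^{-1-g\ell}|x-x'|$. Since $1+g\ell\le C\ln(2k)$, the lemma follows.
\end{proof}

\noindent\textbf{A convex function with corners on $E_k^d$.}
Fix $k$, and take $X$ and $\beta$ from Lemma \ref{lem:cone}. Let $\mu$ be the uniform probability measure on $E_k$. For $x\in E_k$ and $b^{-k}\le s\le1$,
\begin{equation}\label{eq:reg}
\mu([x-s,x+s])\ge(s/b)^\alpha,\qquad \mu([x-2s,x+2s])\le(4b+1)s^\alpha .
\end{equation}
To see this, choose $0\le j\le k$ with $b^{-j}\le s<b^{1-j}$. Each interval $[ib^{-j},(i+1)b^{-j})$ with $i\in\bbZ$ has mass $0$ or $b^{-j\alpha}$. The one containing $x$ has positive mass and lies in $[x-s,x+s]$. At most $4b+1$ of them meet $[x-2s,x+2s]$.

Define the convex functions
\[
h(t)=\int|t-y|\,d\mu(y),\qquad H(z)=\sum_{i=1}^dh(z_i).
\]
The function $h$ is $1$-Lipschitz, and for real $m,t$,
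\begin{equation}\label{eq:second}
h(m+t)+h(m-t)-2h(m)=2\int\big(|t|-|m-y|\big)_+\,d\mu(y).
\end{equation}

\medskip\noindent\textbf{The regularizer.}
Fix a basis $f_1,\dots,f_d$ of $\{f\in\bbR^n:\sum_af_a=0\}$ with $u\cdot f_1=1$ and $u\cdot f_i=0$ for $i\ge2$. Let $\bar p$ be the uniform policy. For $\tau\in(0,1]$, define an affine bijection from $\bbR^d$ onto the affine hull of $\Delta$ by
\[
P(z)=\bar p+c_0\Big(\tau z_1f_1+\sum_{i=2}^d(\Lambda z)_if_i\Big).
\]
Here $c_0>0$ depends only on $n$ and is small enough that $P([0,1]^d)\subseteq\Delta$ for every such $\tau$. We have $\tau|z|\le|\Lambda z|+b\tau|z_1|$. By equivalence of norms, there is $c_1>0$, depending only on $n$, with
\begin{equation}\label{eq:P}
\|P(z)-P(z')\|_1\ge c_1\max\big\{|\Lambda(z-z')|,\ \tau|z-z'|\big\}.
\end{equation}
Also $u\cdot(P(z)-P(z'))=c_0\tau(z_1-z_1')$.

Choose a constant $L\ge c_1/(8c_0)$ such that
\begin{equation}\label{eq:K}
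2(L-2)b^{-\alpha}\ge2d(4b+1)+1 .
\end{equation}
Set $\tau=c_1\beta/(8c_0L)\le1$ and $c_2=c_1/(2d)$, and define
\[
R(P(z))=c_2\tau H(z),\qquad \phi=\max_\Delta R-R .
\]
By \eqref{eq:P}, $|R(p)-R(p')|\le\frac12\|p-p'\|_1$ on the whole affine hull of $\Delta$. So $\phi$ maps $\Delta$ into $[0,1]$ and is a regularizer. Furthermore, every subgradient $w$ of $R$ on this affine hull has $\spn(w)\le1$, and can be moved into $[0,1]^n$ by adding a constant. Thus \eqref{eq:L} holds.

Let $x\in X$. The measure $\mu$ has an atom of mass $b^{-k\alpha}$ at each $x_i$, so $H(z)-b^{-k\alpha}\|z-x\|_1$ is convex in $z$. Taking a supporting affine function at $x$, we get $w^x\in[0,1]^n$ such that, for all $z$,
\[
R(P(z))\ge R(P(x))+w^x\cdot(P(z)-P(x))+c_2\tau b^{-k\alpha}|z-x| .
\]
In particular,
\begin{equation}\label{eq:loc}
\text{if $P(z)$ is $2\eta$-optimal at $w^x$, then }\ |z-x|\le\frac{2\eta\,b^{k\alpha}}{c_2\tau}.
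\end{equation}

\medskip\noindent\textbf{Each point of $X$ needs its own distribution.}
Suppose that $\Xi$ satisfies \eqref{eq:one} with
\[
\eta\le\eta_k:=\frac{c_2\tau\beta}{8b}\,b^{-k(1+\alpha)},
\]
and that $\Xi$ has fewer elements than $X$. Apply Proposition \ref{prop:exchange} to the vectors $w^x$. It gives distinct $x,x'\in X$ and policies $p=P(z)$, $p'=P(z')$ and $p^\pm=P(z^\pm)$. Put $s=|x-x'|\in[b^{-k},1]$.

By (a) and \eqref{eq:loc}, both $|z-x|$ and $|z'-x'|$ are at most $\beta s/(4b)$. Lemma \ref{lem:cone} then gives $|\Lambda(z-z')|\ge\beta s/2$. By (b), we can write
\[
z=m+t,\qquad z'=m-t,\qquad z^\pm=m\pm t^*,
\]
with $m,t,t^*\in\bbR^d$, where $|t|\le s$ and $|m-x|\le s$. By (b) and \eqref{eq:P},
\[
2c_0\tau t_1^*=u\cdot(p^+-p^-)\ge\tfrac12\|p-p'\|_1\ge c_1\beta s/4,
\qquad\text{that is,}\qquad t_1^*\ge Ls .
\]

We now compare the second differences of $H$ at $m$, using \eqref{eq:second} and \eqref{eq:reg}. For the pair $z,z'$, the integrand in coordinate $i$ is at most $s$ and vanishes outside $[x_i-2s,x_i+2s]$. Hence
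\[
H(z)+H(z')-2H(m)\le2d(4b+1)s^{1+\alpha}.
\]
For the pair $z^\pm$, all coordinates contribute nonnegative amounts, and the integrand in the first coordinate is at least $(L-2)s$ on $[x_1-s,x_1+s]$. Hence
\[
H(z^+)+H(z^-)-2H(m)\ge2(L-2)b^{-\alpha}s^{1+\alpha}.
\]
Subtracting and using \eqref{eq:K}, we find
\[
\phi(p)+\phi(p')-\phi(p^+)-\phi(p^-)\ge c_2\tau s^{1+\alpha}\ge c_2\tau b^{-k(1+\alpha)}>4\eta .
\]
This contradicts (c). So \eqref{eq:one} with $\eta\le\eta_k$ forces $\Xi$ to have at least $\frac12b^{k(d-1)}$ elements.

\medskip\noindent\textbf{Choice of $k$.}
We have $\eta_k=c_3(2k)^{-2\kappa_0}b^{-k(1+\alpha)}$, with $c_3$ depending only on $n$. Let $\eta=1/M$. If $\eta>\eta_1$, then $M$ is bounded and the claim follows from $N\ge1$. Otherwise take the largest $k$ with $\eta\le\eta_k$. Then $k\le C\log M$, and $\eta>\eta_{k+1}$ gives
\[
b^{k(1+\alpha)}\ge c\,M(\log M)^{-2\kappa_0}.
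\]
Since $(d-1)/(1+\alpha)=\theta$, the one-state model with regularizer $\phi$ requires
\[
N\ge\tfrac12b^{k(d-1)}\ge c\,M^\theta(\log M)^{-2\kappa_0\theta}.
\]
This proves part (ii) with $\kappa=2\kappa_0\theta$. \qed

\subsection{Proof of Theorem \ref{th:main}(iii)}

\textbf{Upper bound.} Let $\eta=(1-\gamma)\delta/5$ and $m=\lceil n/\sqrt\eta\,\rceil$. Take all transfer segments whose $n-2$ fixed coordinates are multiples of $1/m$. There are at most $n^2(m+1)^{n-2}\le CM^{(n-2)/2}$ of them.

Let $p^*$ be optimal at $w$. Choose $a$ with $p_a^*>0$ and any $a'\ne a$. Round the other coordinates down to multiples of $1/m$, and give the removed mass to $a$. The resulting policy $p$ lies on one of the segments, and $\|p-p^*\|_2\le2n/m$. Its support is contained in that of $p^*$, so $p^*\pm t(p-p^*)\in\Delta$ for small $t$. The derivative of the objective at $p^*$ in the direction $p-p^*$ therefore vanishes. The loss is thus at most $\frac12(2n/m)^2\le2\eta$. These segments can replace those of Lemma \ref{lem:hit} in Appendix \ref{app:upper}.

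\medskip\noindent\textbf{Lower bound.} Write $\phi=1-\lambda Q$, with $\lambda=1/(18n^3)$ and $Q(v)=\|v\|_2^2+8(u\cdot v)^2$. The Hessian of $\lambda Q$ has norm at most $\lambda(2+16n^3)\le1$. For $x\in\Delta$ we have $0\le\lambda Q(x)\le1$ and $w^x:=\lambda\nabla Q(x)\in[0,1]^n$. The policy $x$ is optimal at $w^x$, and any other policy $p$ loses exactly $\lambda Q(p-x)$. In particular, \eqref{eq:L} holds.

Let $\eta=1/M$. The slice $\{x\in\Delta:u\cdot x=(n+1)/2\}$ contains the uniform policy and has dimension $n-2$. It therefore contains a set $X$ of at least $c\eta^{-(n-2)/2}$ points with pairwise Euclidean distances greater than $7\sqrt{\eta/\lambda}$.

Suppose that $\Xi$ satisfies \eqref{eq:one} and has fewer elements than $X$. Proposition \ref{prop:exchange} gives distinct $x,x'\in X$ and policies $p,p',p^\pm$. By (a), $Q(p-x)$ and $Q(p'-x')$ are at most $2\eta/\lambda$. Since $u\cdot x=u\cdot x'$, it follows that
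\[
Q(p-p')\le\|p-p'\|_2^2+8\eta/\lambda .
\]
By (b), $Q(p^+-p^-)\ge2\|p-p'\|_2^2$. By (c) and the parallelogram law, $Q(p^+-p^-)-Q(p-p')\le8\eta/\lambda$. Together these give $\|p-p'\|_2^2\le16\eta/\lambda$. Hence
\[
\|x-x'\|_2\le(4+2\sqrt2)\sqrt{\eta/\lambda}<7\sqrt{\eta/\lambda},
\]
a contradiction. \qed

\subsection{Proof of Corollary \ref{cor}}

An equivalent model satisfies (E1) for every $\delta>0$. The second statement thus follows from the lower bound in Theorem \ref{th:main}(iii).

For the first, suppose that every one-state DS$_{N+1}$-MDP model has an equivalent DS$_N$-MDP model. Then every maximum of $N+1$ functions $G_\nu$ equals, on all of $\bbR^n$, a maximum of at most $N$ such functions. Applying this repeatedly, the same is true of every finite maximum. By the upper bound in Theorem \ref{th:main}(iii), the quadratic model then satisfies (E1) with $N$ distributions for every $\delta>0$. This contradicts the lower bound. \qed

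\subsection{Proof of Proposition \ref{prop:large}}

Let $m=\lfloor n/2\rfloor$, $J=\lfloor e^{n/2000}\rfloor$ and $\eta=1/100$. By Hoeffding's inequality for sampling without replacement, two independent uniform $m$-subsets of $\cA$ share more than $3m/4$ elements with probability at most $e^{-m/8}$. For large $n$, a union bound gives $m$-subsets $S_1,\dots,S_J$ whose pairwise intersections have size at most $3m/4$.

Let $\cC$ be the convex hull of the uniform policies on these sets, and put $\phi(p)=1-\min_{p'\in\cC}\frac12\|p-p'\|_1$. This is a regularizer. For $w\in[0,1]^n$ we have $w\cdot(p-p')\le\frac12\|p-p'\|_1$. So the indicator vector of $U\subseteq\cA$ satisfies
\[
\Phi(\mathbf 1_U)=1+\max_j|U\cap S_j|/m .
\]

Suppose that \eqref{eq:one} holds with $|\Xi|<J$. Then one $\nu$ attains $G_\Xi$ at both $\mathbf 1_{S_i}$ and $\mathbf 1_{S_j}$ for some $i\ne j$. Let $A,A'$ be the corresponding maximizing actions under the same $\epsilon\sim\nu$. Then
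\[
\bbP(A\in S_i)+\bbE\epsilon_A\ge2-\eta,\qquad
\bbP(A\in U)+\bbE\epsilon_A\le\Phi(\mathbf 1_U)+\eta\quad\text{for all }U .
\]
The first inequality gives $\bbE\epsilon_A\ge1-\eta$. Taking $U=\emptyset$ gives $\bbP(A\notin S_i)\le2\eta$, and taking $U=S_i\cap S_j$ gives $\bbP(A\in S_i\cap S_j)\le\frac34+2\eta$. The same holds for $A'$ with $i$ and $j$ exchanged. Hence $\bbP(A\ne A')\ge\frac14-6\eta$.

Now let $U$ be a uniform subset of $\cA$, independent of $\epsilon$. If exactly one of $A,A'$ lies in $U$, let $Y$ be that one; otherwise choose between them by a fair coin. By symmetry, $\bbE\epsilon_Y=\frac12(\bbE\epsilon_A+\bbE\epsilon_{A'})\ge1-\eta$. Also $\bbP(Y\in U)=\frac12+\frac14\bbP(A\ne A')$. Therefore
\[
\bbE\,\Phi(\mathbf 1_U)\ge\bbE\,G_\nu(\mathbf 1_U)-\eta\ge\tfrac32+\tfrac1{16}-\tfrac72\eta=\tfrac32+0.0275 .
\]
On the other hand, each $|U\cap S_j|/m-\frac12$ is centered and sub-Gaussian with variance proxy $1/(4m)$. So
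\[
\bbE\,\Phi(\mathbf 1_U)\le\tfrac32+\sqrt{\ln J/(2m)}<\tfrac32+0.023
\]
for large $n$, a contradiction. \qed

\section{Relevant Discussions}

\subsection{Larger Rewards}

Suppose the rewards range over $[0,r_{\max}]$ with $r_{\max}\ge1$. The argument of Appendix \ref{app:upper} applies with $B=(r_{\max}+2)/(1-\gamma)$ and gives
\[
N\le CM^\theta\log M\,\big(\log(r_{\max}M)\big)^{n-1}.
\]
The reward range thus enters only through a logarithm. The bound in part (iii) does not depend on it.

\subsection{Lower Bounds for Arbitrary Transitions}

The exponents in $\delta$ do not rely on having a single state. Fix any $(\cS,q,\gamma)$, use the same regularizer at every state, and set $r(a|s)=w_a$ with $w\in[0,1]^n$. Then $V^{\RE}$ is the constant $\Phi(w)/(1-\gamma)$, and (E1) implies
\[
|G_{\Xi_s}(w)-\Phi(w)|=\big|\cT^{\DS}[V^{\RE}](s)-V^{\RE}(s)\big|\le(1+\gamma)\delta .
\]
For $\delta\le\frac14$, both lower bounds of Theorem \ref{th:main} therefore hold at every state, with $M$ replaced by $1/(2\delta)$.

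\subsection{Strictly Concave Regularizers}

The regularizer in Theorem \ref{th:main}(ii) is piecewise linear. Replacing $\phi$ by $(1-\eta)\phi+\eta(1-\|p\|_2^2)$ makes it strictly concave and changes $\Phi$ by at most $\eta$. Running the construction with $2\eta$ in place of $\eta$ shows that the same lower bound holds for strictly concave regularizers, with a different constant.

\end{document}
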